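# Best Gaussian Approximation in Integrated Square Error of Multivariate Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

A coupling theorem for sums in Hilbert space is used to determine how close a $p$-variate kernel density estimator can be brought to the Gaussian process with the same mean and covariance. The kernel is Lipschitz and compactly supported, with integrable Fourier transform. The density is bounded, is positive and continuous on a bounded open set $\Omega$ with null boundary, and vanishes elsewhere. When $h\to0$ and $nh^p\to\infty$, the least mean integrated square distance is asymptotic to $c_K|\Omega|(nh^p)^{-2}$, where $c_K$ is explicit. We also find the limit of the largest probability with which the distance can be kept below a given multiple of $(nh^p)^{-1}$. For windows of the optimal order $n^{-1/(p+4)}$, an $L^2$ error $o_p(n^{-1/2})$ is attainable if and only if $p\le3$. In four dimensions the limiting probability is nondegenerate.

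*AMS subject classifications:* Primary 62G07, Secondary 60F05, 60F17.

*Key words and phrases:* coupling, integrated square error, kernel density estimator, strong approximation, Wasserstein distance.

## 1. INTRODUCTION

Let
$$f_n(x)=(nh^p)^{-1}\sum_{i=1}^nK\{(x-X_i)/h\}$$
be a kernel estimator of a density $f$ on $\mathbb R^p$, and let $I_n=\int(f_n-f)^2$. The first central limit theorems for $I_n$ [4, 18] were obtained by replacing $f_n$ with a Gaussian process. Hall [11] remarked that the multivariate versions of the Komlós–Major–Tusnády approximation [13] then available were too weak for this purpose, and used martingales instead. We ask whether better approximations would have sufficed, and how good the best one is.

Let $g_n$ be Gaussian with the mean and covariance of $f_n$. For a coupling of $f_n$ and $g_n$, put
$$J_n=\int(f_n-g_n)^2 .$$
When $h$ is of order $n^{-1/(p+4)}$, Hall's theorem shows that $I_n^{1/2}$ has fluctuations of order $n^{-1/2}$. Replacing $f_n$ by $g_n$ changes $I_n^{1/2}$ by at most $J_n^{1/2}$. Thus the triangle inequality transfers the central limit theorem from $g_n$ to $f_n$ as soon as $nJ_n\to0$ in probability.

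Our assumptions are those in the abstract; they are listed again in Section 3. Under them we prove that
$$\inf E(J_n)\sim\frac{|\Omega|}{6(2\pi)^{2p}(nh^p)^2}\iint\frac{d\omega_1\,d\omega_2}{|\hat K(\omega_1)|^{-2}+|\hat K(\omega_2)|^{-2}+|\hat K(\omega_1+\omega_2)|^{-2}} ,$$
where the infimum is over all couplings. The density enters only through the volume of its support.

The problem of making $J_n$ small in probability has a different answer, governed by $nh^{2p}$. Each triple of frequencies carries a little skewness. A coupling can remove it by moving the sample path, which increases $J_n$, or leave it in place, which increases the chance that the coupling fails. Theorem 2 in Section 4 gives the exact optimal compromise. In particular, $nJ_n\to0$ is achievable precisely when $nh^{2p}\to\infty$. At the optimal window the triangle inequality argument can therefore be made to work in up to three dimensions. From four dimensions on, no coupling is accurate enough.

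Put $N=nh^p$. Up to logarithms, the uniform approximations of Rio [16] and of Cattaneo and Yu [7] to $N^{1/2}(f_n-Ef_n)$ have errors $N^{-1/(2p)}$ and $N^{-1/p}+N^{-1/2}$, respectively. In $L^2$ we obtain $N^{-1/2}$ for every $p$, with the best constant. Beck [3] proved lower bounds for empirical processes indexed by balls.

For sums of real variables, Rio [17] found the limiting constant in Wasserstein distance. In a fixed finite dimension, Davie [9] constructed couplings by polynomial perturbation of a normal vector, and Bonis [5] gave an asymptotic upper bound in terms of third moments. Recent bounds, including a dimension-free approximation, are given in [10]. Here the effective dimension grows like $h^{-p}$, and the constant must be identified at each location and frequency. Our threshold resembles the critical smoothness for equivalence of experiments [6], and the transition from Wishart to Gaussian matrices, which is also detected by a cubic statistic [15].

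Section 2 contains the coupling theorem in Hilbert space. Section 3 splits $f_n$ into local sums to which it applies. Section 4 derives the main theorem from four lemmas, which are proved in Section 5.

## 2. GAUSSIAN COUPLING OF SUMS IN HILBERT SPACE

Hilbert spaces are real and separable, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Write $W(V,V')$ for the infimum of $(E\|V-V'\|^2)^{1/2}$ over couplings. We freely glue couplings together, and lift a coupling of functions of two variables to the variables themselves, by means of conditional distributions. Colons denote Wick products for standard normal coordinates, so that ${:}x_\alpha x_\beta{:}=x_\alpha x_\beta-\delta_{\alpha\beta}$.

Let $V$ be a bounded centred random vector. Its covariance operator $A$ has positive eigenvalues $a_\alpha$, with orthonormal eigenvectors $e_\alpha$. Put
$$\psi_\alpha=a_\alpha^{-1/2}\langle V,e_\alpha\rangle,\qquad \kappa_{\alpha\beta\gamma}=E(\psi_\alpha\psi_\beta\psi_\gamma),\qquad s_{\alpha\beta\gamma}=(a_\alpha^{-1}+a_\beta^{-1}+a_\gamma^{-1})^{-1}.$$
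Sums written without indices run over ordered triples $(\alpha,\beta,\gamma)$. Let $\vartheta_V$ be the measure which, for each triple, places mass $\kappa^2s/6$ at the point $s$. Let $\Lambda(V)$ be its total mass. For an isonormal Gaussian process $G$, with $G_\alpha=G(e_\alpha)$, define
$$\Psi(G)=\tfrac12\sum\kappa\, s\,a_\alpha^{-1/2}\,{:}G_\beta G_\gamma{:}\;e_\alpha .$$
Then $E\|\Psi(G)\|^2=\Lambda(V)$. Let $\Psi_k$ and $\Lambda_k$ be the corresponding sums over indices at most $k$.

A symmetric array $t$ with finitely many nonzero entries defines a cubic polynomial
$$\varphi(y)=\tfrac16\sum\kappa\,t\,{:}y_\alpha y_\beta y_\gamma{:},\qquad y_\alpha=a_\alpha^{-1/2}\langle y,e_\alpha\rangle. \tag{2.1}$$
With $B=A^{1/2}G$ we have
$$E\varphi(B)^2=\tfrac16\sum\kappa^2t^2,\qquad E\|\nabla\varphi(B)\|^2=\tfrac16\sum\kappa^2t^2/s. \tag{2.2}$$

**THEOREM 1.** *Let $T$ be a Hilbert–Schmidt operator.*

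*(a) Let $z$ be centred with $|z|\le1$, and let $V=Tz$. Let $S_n$ be a sum of $n$ independent copies of $V$, and let $\Gamma_t\sim N(0,tA)$. For an absolute constant $C$ and all $n\geq 1$, $\varepsilon>0$,*
$$W(S_n,\Gamma_n)\le C\|T\|_{HS},\qquad \vartheta_V((0,\varepsilon])\le C\operatorname{tr}\{TT^*\varepsilon(A+\varepsilon)^{-1}\}. \tag{2.3}$$

*(b) Let $z_n$ be centred with $|z_n|\le1$, and converge in distribution to a vector $z$ with injective covariance. Let $S_n$ be a sum of $n$ independent copies of $Tz_n$, whose covariance is $A_n$. Suppose that for each fixed $t$, with $\Gamma_{n,t}\sim N(0,tA_n)$ independent of $S_n$,*
$$W(S_n+\Gamma_{n,t},S_n)\to0. \tag{2.4}$$
*Then, with $\Psi$ formed from $V=Tz$, there are couplings for which*
$$E\|S_n-n^{1/2}A_n^{1/2}G-\Psi(G)\|^2\to0 .$$

Condition (2.4) excludes lattice effects. The proof combines Lindeberg's replacement method with linearised transport, as in [2, 14], and with a partly Gaussian variable matching three moments, a device used in [8].

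*Proof of Theorem 1.* Let $\Sigma$ be the covariance of $z$. For $l\ge0$, let $u_l$ be the projection of a vector $u$ onto the eigenvectors of $\Sigma$ with eigenvalues in $(4^{-l-1},4^{-l}]$. We call this subspace band $l$. Put $y_l=\Sigma^{-1/2}z_l$. Then $y_{\le l}$ has identity covariance and $|y_{\le l}|^2\le4^{l+1}$. Hence its dimension is at most $4^{l+1}$.

*Step 1: the measure $\vartheta_V$.* Let $y^i$ be the coordinates of $y$ in an eigenbasis, and let $l(i)$ be the band containing $i$. Define
$$F_u(i,j)=\sum_{l\ge l(i),\,l(j)}\frac{3}{\nu}\,E\{\langle u_l,z\rangle y^iy^j\},$$
where $\nu$ is the number of entries of $(l,l(i),l(j))$ equal to $l$. By Bessel's inequality,
$$\sum_{l(i)=l'}\sum_j\big[E\{\langle u_l,z\rangle y^iy^j\}\big]^2\le E\{\langle u_l,z\rangle^2|y_{l'}|^2\}\le4^{l'+1-l}|u_l|^2 .$$
Young's inequality for sequences now gives $\|F_u\|_{HS}\le C|u|$.

Regard $F_u$ as a bilinear form on the closed span of the random variables $y^i$. Sorting the terms of $\langle u,z\rangle^3$ by their highest band gives $E\langle u,z\rangle^3=F_u(\langle u,z\rangle,\langle u,z\rangle)$. By polarisation, $\kappa_{\alpha\beta\gamma}$ is the average of $a_\alpha^{-1/2}F_{T^*e_\alpha}(\psi_\beta,\psi_\gamma)$ over cyclic permutations. If $s\le\varepsilon$, then $s/a_\alpha\le2\varepsilon/(a_\alpha+\varepsilon)$. Squaring and summing proves the second inequality in (2.3). In particular $\Lambda(V)\le C\|T\|_{HS}^2$.

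For continuous $g$ with compact support in $(0,\infty)$,
$$\int g\,d\vartheta_V=\tfrac16\big\langle M,\ \tilde g(A\otimes1\otimes1,\,1\otimes A\otimes1,\,1\otimes1\otimes A)M\big\rangle . \tag{2.5}$$
Here $M=E(V^{\otimes3})$, and $\tilde g(a_1,a_2,a_3)=g(s)s/(a_1a_2a_3)$ is continuous on $[0,\infty)^3$.

In case (b) we may assume that $T$ has dense range, so that $A$ is injective. The trace in (2.3) then tends to zero with $\varepsilon$. Together with (2.5), this shows that
$$\Lambda(Tz'_n)\to\Lambda(V) \tag{2.6}$$
whenever $z_n'$ is centred, $|z_n'|\le1$, and $Tz_n'\to V$ in distribution.

*Step 2: one replacement.* Let $\zeta$ be standard normal on the bands $l\le j$, and let $\eta$ be centred and independent of $\zeta$. Relative to the law of $\zeta$, the sum $\zeta+\eta$ has density
$$\rho_\eta(x)=E e^{\langle\eta,x\rangle-|\eta|^2/2}=\sum_m\frac{\langle E\eta^{\otimes m},{:}x^{\otimes m}{:}\rangle}{m!}\ \ge\ e^{-E|\eta|^2/2}.$$
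Suppose that $E|\eta|^2\le\ell$ and $E|\eta'|^2\le\ell$. Suppose also that a square integrable vector field $v$ satisfies
$$E\{(\rho_\eta-\rho_{\eta'})g\}(\zeta)=E\langle v,\nabla g\rangle(\zeta)$$
for all test functions $g$. The linear interpolation $\rho_\theta$ of the two densities solves the continuity equation with velocity $v/\rho_\theta$. By the superposition principle [1, Theorem 8.2.1], a weakly continuous solution with square integrable velocity is the family of marginal laws of a random integral curve of that velocity. The endpoints of this curve couple $\zeta+\eta'$ with $\zeta+\eta$, and their difference $\mathcal E$ satisfies
$$E\langle u,\mathcal E\rangle^2\le e^{\ell/2}E\langle u,v(\zeta)\rangle^2\quad\text{for all }u. \tag{2.7}$$

The terms of order at least four in $\rho_\eta$ are represented in this way by the field
$$r_\eta(x)=\sum_{l\le j}\sum_{m\ge3}\frac1{m!}\int_0^1E\big\{\eta_l\,\langle(\eta_{<l}+\theta\eta_l)^{\otimes m},{:}x^{\otimes m}{:}\rangle\big\}\,d\theta .$$
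To see this, integrate by parts and telescope $\eta^{\otimes(m+1)}$ along the bands.

Write $\eta^\theta=\eta_{<l}+\theta\eta_l$, and let a star denote an independent copy. Bound $m-2$ of the $m$ inner products below by Cauchy–Schwarz, and use $2ab\le a^2+b^2$. This gives
$$\big|E\langle u_l,\eta\rangle\langle u_l,\eta^*\rangle\langle\eta^\theta,\eta^{*\theta}\rangle^m\big|\le\|\operatorname{Cov}\eta\|\,E\langle u_l,\eta\rangle^2|\eta_{\le l}|^{2(m-1)} .$$
Therefore
$$E\langle u_l,r_\eta(\zeta)\rangle^2\le\|\operatorname{Cov}\eta\|\,E\big\{\langle u_l,\eta\rangle^2|\eta_{\le l}|^4e^{|\eta_{\le l}|^2}\big\}.$$

Fix $0<\delta\le\frac12$. Let $b$ be Bernoulli with mean $\delta^3$ and let $\zeta'$ be standard normal, with $b,\zeta',y$ independent. For $\tau\ge\max(16,4^j)$, we shall take $\tau^{1/2}\eta$ to be one of
$$y_{\le j},\qquad \delta^{-1}by_{\le j}+(1-\delta)^{1/2}\zeta',\qquad\delta^{-1}by_{\le j},\qquad\delta^{1/2}\zeta'. \tag{2.8}$$
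The first two have the same moments up to order three. The last two have the same moments up to order two. In each case $|\eta_{\le l}|^2\le2\tau^{-1}(\delta^{-2}4^{l+1}+|\zeta'_{\le l}|^2)$, and $E\exp(4|\zeta'|^2/\tau)$ is bounded. Using the independence of $y$ and $\zeta'$, we obtain
$$\{E\langle u_l,r_\eta(\zeta)\rangle^2\}^{1/2}\le C_\delta\tau^{-2}4^l|u_l|. \tag{2.9}$$

*Step 3: one group of summands.* Let $\tau=4^j\ge16$. Let $U\sim N(0,\tau\Sigma)$, and let $Z$ be an independent sum of $m\le32\tau$ copies of $z$. On the bands $l\le j$, replace the summands one at a time, passing from the first variable in (2.8) to the second. At each replacement use $U$ as the normal vector in Step 2, with $v=r_\eta-r_{\eta'}$ and $\ell=4$. Gluing the couplings gives
$$U+Z=N'+R+\mathcal E .$$
Here $N'\sim N(0,\{\tau+(1-\delta)m\}\Sigma)$, and $R$ is a sum of $m$ copies of $\delta^{-1}bz$, independent of $N'$.

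To undo the standardisation we multiply by $\tau^{1/2}\Sigma^{1/2}$. Thus (2.7) and (2.9) bound the contribution of a band $l\le j$ by $C_\delta2^{l-j}|u_l|$. On a band $l>j$, both $U+Z$ and $N'+R$ have covariance at most $33\cdot4^{j-l}$. Hence
$$\{E\langle u,\mathcal E\rangle^2\}^{1/2}\le C_\delta\sum_l2^{-|l-j|}|u_l|. \tag{2.10}$$

*Step 4: chaining the groups.* Let $t=4^{j_0}\ge16$ and $n\ge16t$. Divide the sample into groups of sizes $32\cdot4^j$, $j=j_0,j_0+1,\dots$, the last possibly incomplete. Start with $U_{j_0}\sim N(0,t\Sigma)$. Given $U_j$, generate $(Z_j,N'_j,R_j,\mathcal E_j)$ as in Step 3, using fresh randomness. Unless the group is the last, use fresh randomness again to split $N_j'$ into independent normal vectors $U_{j+1}\sim N(0,4^{j+1}\Sigma)$ and $N_j'-U_{j+1}$.

By induction, $U_{j_0}$ and the $Z_j$ are independent. The $R_j$, the vectors $N_j'-U_{j+1}$, and the final $N'_j$ are also mutually independent. Summing over groups gives
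$$U_{j_0}+\sum_{i=1}^n z_i=N'+R+\sum_j\mathcal E_j, \tag{2.11}$$
where now $N'\sim N(0,\{t+(1-\delta)n\}\Sigma)$ and $R$ is an independent sum of $n$ copies of $\delta^{-1}bz$.

The construction is Markov, and passes through each link $N_j'\to U_{j+1}$. The maximal correlation across such a link is the square root of the ratio of the variances (Gebelein's inequality; see [12]). It is therefore at most $(4/17)^{1/2}<\frac12$. So the centred variables $\langle u,\mathcal E_j\rangle$ and $\langle u,\mathcal E_{j'}\rangle$ have correlation at most $2^{-|j-j'|}$ in absolute value. By (2.10),
$$E\Big\langle u,\sum_j\mathcal E_j\Big\rangle^2\le C_\delta\sum_l\min(1,2^{l-j_0})|u_l|^2\le C_\delta\langle u,(1+t\Sigma)^{-1/2}u\rangle. \tag{2.12}$$

*Step 5: removing the third moment.* Now take $\tau=t+(1-\delta)n$, and choose $j$ with $4^{j+1}\le n<4^{j+2}$. Put $V'=Tz_{\le j}$. Using $N'$ as the normal vector, replace the $n$ summands of $R$ one at a time, passing from the third variable in (2.8) to the fourth. Here $\ell=2\delta$.

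Choose coordinates which diagonalise $\Sigma^{1/2}T^*T\Sigma^{1/2}$ on the bands $l\le j$. Let $a_\alpha$ be its eigenvalues and $\kappa$ the third moments of $y_{\le j}$ in these coordinates. The third order term of $\rho_\eta$ is represented by
$$v_\alpha(x)=\tfrac12\tau^{-3/2}\sum_{\beta,\gamma}\kappa_{\alpha\beta\gamma}\,(s_{\alpha\beta\gamma}/a_\alpha)\,{:}x_\beta x_\gamma{:},$$
because the three weights $s/a_\alpha$, $s/a_\beta$, $s/a_\gamma$ add to one. If some of the three eigenvalues vanish, share the weight equally among those that do. In either case $E\|T\Sigma^{1/2}v(\zeta)\|^2=\tau^{-3}\Lambda(V')$.

The $n$ replacements therefore cost at most
$$(n/\tau)e^{\delta/2}\Lambda(V')^{1/2}\le(1+4\delta)\Lambda(V')^{1/2},$$
apart from the fields $r_\eta$ and the bands $l>j$. These obey (2.10), and $j\ge j_0$. Apply $T$ to (2.11), and sum (2.12) over $u=T^*e$, with $e$ in an orthonormal basis. We obtain
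$$W(S_n+\Gamma_t,\Gamma_{n+t})\le(1+4\delta)\Lambda(V')^{1/2}+C_\delta\|T(1+t\Sigma)^{-1/4}\|_{HS}. \tag{2.13}$$

*Step 6: conclusion.* We have $W(\Gamma_{n+t},\Gamma_n)\le tn^{-1/2}\|T\|_{HS}$. Taking $t=16$ and $\delta=\frac12$ in (2.13) proves (a), the case $n<256$ being trivial.

For (b), apply (2.13) to $z_n$. Since $E\|Tz_n-V'\|^2\le4^{-j}\|T\|_{HS}^2$, (2.6) gives $\Lambda(V')\to\Lambda(V)$. Let $n\to\infty$, then $t\to\infty$, then $\delta\to0$. By (2.4) and the injectivity of $\Sigma$, there are couplings in which $B_n=A_n^{1/2}G$ and $\mathcal E_n=S_n-n^{1/2}B_n$ satisfy
$$\limsup E\|\mathcal E_n\|^2\le\Lambda(V).$$

Take $\varphi$ as in (2.1), with $t_{\alpha\beta\gamma}=s_{\alpha\beta\gamma}$ for indices at most $k$. Then $E\varphi(B_n)=0$, $n^{1/2}E\varphi(n^{-1/2}S_n)\to\Lambda_k$, and $\nabla\varphi(B_n)\to\Psi_k(G)$ in mean square. Put $M_n=\|n^{-1/2}S_n\|+\|B_n\|$, which has bounded moments of all orders. Taylor's formula gives
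$$\big|n^{1/2}\{\varphi(n^{-1/2}S_n)-\varphi(B_n)\}-\langle\nabla\varphi(B_n),\mathcal E_n\rangle\big|\le C_kn^{-1/2}M_n\|\mathcal E_n\|^2\le C_kn^{-1/4}M_n^{3/2}\|\mathcal E_n\|^{3/2}.$$
The right side tends to zero in mean, by Hölder's inequality. Hence $E\langle\Psi_k(G),\mathcal E_n\rangle\to\Lambda_k$, and
$$\limsup E\|\mathcal E_n-\Psi_k(G)\|^2\le\Lambda(V)-\Lambda_k.$$
Letting $k\to\infty$ proves (b). ∎

## 3. LOCAL SUMS ARISING IN DENSITY ESTIMATION

From now on $h\to0$ and $N=nh^p\to\infty$, and we impose the following *standing conditions*:

> $K$ is Lipschitz, vanishes outside $[-\rho,\rho]^p$, and has integral one. Its Fourier transform $\hat K(\omega)=\int e^{-i\langle\omega,x\rangle}K(x)\,dx$ is integrable. The density $f$ is bounded. The set $\Omega=\{f>0\}$ is bounded and open, $|\partial\Omega|=0$, and $f$ is continuous on $\Omega$.

Products of Epanechnikov, biweight or triangular kernels qualify in every dimension.

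Put $x_i=X_i/h$ and $K_x=K(\cdot-x)$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R^p)$. Define
$$Y=\sum_{i=1}^n(K_{x_i}-EK_{x_i}),\qquad\Gamma=N\{g_n(h\,\cdot)-Ef_n(h\,\cdot)\},$$
$$D_n=NJ_n^{1/2}=h^{p/2}\|Y-\Gamma\| .$$

Partition $\mathbb R^p$ into cubes $Q$ of side $L>4\rho$. Let $Q^+$ and $Q^\circ$ be the concentric cubes of sides $L+2\rho$ and $L-2\rho$. If each $H_Q$ is supported in $Q^+$, then
$$\Big\|\sum H_Q\Big\|^2\le2^p\sum\|H_Q\|^2. \tag{3.1}$$

Let $n_Q$ be the number of $x_i$ in $Q$. Its mean is $\lambda_Q=NL^pf_Q$, where $f_Q$ is the average of $f$ over $hQ$. We ignore cubes with $f_Q=0$. Let $P_Q$ be the law of $x_1$ given $x_1\in Q$. When $x\sim P_Q$, let $m_Q$ and $A_Q$ be the mean and covariance of $K_x$. Then
$$Y=\sum_Q(n_Q-\lambda_Q)m_Q+\sum_QS_Q,\qquad\Gamma\overset d=\Gamma_0+\sum_Q\lambda_Q^{1/2}A_Q^{1/2}G_Q. \tag{3.2}$$
Given the counts, the $S_Q$ are independent, and $S_Q$ is a sum of $n_Q$ copies of $K_x-m_Q$. The vector $\Gamma_0$ is Gaussian with the covariance of the first sum in $Y$. The $G_Q$ are isonormal, and are independent of one another and of $\Gamma_0$.

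Write $K=k_1*k_2$, where $\hat k_2=|\hat K|^{1/2}$ and $\hat k_1=\hat K/|\hat K|^{1/2}$. Both factors are real and square integrable. Then $K_x-m_Q=Tz$, with
$$z=\frac{k_2(\cdot-x)-Ek_2(\cdot-x)}{2\|k_2\|},\qquad Tz=2\|k_2\|\,1_{Q^+}(k_1*z). \tag{3.3}$$
Since $|z|\le1$ and $\|T\|_{HS}^2=4\|k_1\|^2\|k_2\|^2|Q^+|$, Theorem 1(a) applies to every cube.

Consider the cubes for which $hQ$ lies in a compact subset of $\Omega$, and let that subset increase sufficiently slowly to $\Omega$. This gives a family $\mathcal R=\mathcal R_n$ of *regular* cubes with three properties. First, $\min_{\mathcal R}\lambda_Q\to\infty$. Second, the density of $P_Q$ tends to $L^{-p}$, uniformly on $Q$ and over $\mathcal R$. Third, for continuous $g$,
$$(Lh)^p\sum_{Q\in\mathcal R}g(f_Q)\to\int_\Omega g\{f(x)\}\,dx. \tag{3.4}$$
Because $|\partial\Omega|=0$, there are only $o(h^{-p})$ other cubes.

Up to translation, the summands in regular cubes converge in law to $V_L=K_U-EK_U$, where $U$ is uniform on $Q=[0,L]^p$. We also need $V_L^\circ=\Pi^\circ V_L$, where $\Pi^\circ$ is the orthogonal projection onto functions which are supported in $Q^\circ$ and have integral zero. The vector $V_L$ is used to construct couplings. The vector $V_L^\circ$, which is unaffected by neighbouring cubes, is used to show that they are optimal. Objects formed from either are translated to the other cubes without change of notation.

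## 4. BEST GAUSSIAN APPROXIMATION IN INTEGRATED SQUARE ERROR

Define
$$s(\omega_1,\omega_2)=\{|\hat K(\omega_1)|^{-2}+|\hat K(\omega_2)|^{-2}+|\hat K(\omega_1+\omega_2)|^{-2}\}^{-1}.$$
This function is positive almost everywhere, since $\hat K$ is analytic. It is integrable, since $s\le|\hat K(\omega_1)\hat K(\omega_2)|$. Let $\vartheta_K$ be the image under $s$ of the measure $\frac16(2\pi)^{-2p}s\,d\omega_1d\omega_2$, and let $c_K$ be its total mass. Put $c_n=nh^{2p}$. We proceed in four steps.

(i) *A coupling which is optimal in mean square.* Form $\Psi$ from $V_L$.

**LEMMA 1.** *Under the standing conditions, for each $L$ there is a coupling in which $\Gamma$ is given by (3.2) and*
$$Y-\Gamma=\sum_{Q\in\mathcal R}\Psi(G_Q)+R_n,\qquad\limsup_{n\to\infty}h^pE\|R_n\|^2\le CL^{-p},$$
*where $C$ does not depend on $L$.*

Let $\vartheta_L$ be $L^{-p}$ times the image of $\vartheta_{V_L}$ under $s\mapsto L^ps$. Define $\vartheta_L^\circ$ in the same way from $V_L^\circ$.

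**LEMMA 2.** *As $L\to\infty$, both $\vartheta_L$ and $\vartheta^\circ_L$ converge weakly to $\vartheta_K$, with convergence of total masses.*

The $\Psi(G_Q)$ are independent and centred. By (3.4), $h^pE\|\sum_{\mathcal R}\Psi(G_Q)\|^2$ converges to $|\Omega|$ times the mass of $\vartheta_L$. Hence
$$\limsup_{n\to\infty}\,\inf E(D_n^2)\le c_K|\Omega|. \tag{4.1}$$

(ii) *Trading distance against the probability of failure.* For $\mu\ge0$ put
$$r^2(\mu)=\int_\Omega\int\frac{\vartheta_K(ds)\,dx}{\{1+\mu f(x)s\}^2},\qquad\Delta^2(\mu)=\int_\Omega\int\frac{\mu^2f(x)\,s\,\vartheta_K(ds)\,dx}{\{1+\mu f(x)s\}^2}. \tag{4.2}$$
Both are finite and continuous. The function $r$ decreases strictly from $r(0)=(c_K|\Omega|)^{1/2}$ to zero, and $\Delta(\mu)>0$ for $\mu>0$.

Take either $V_L$ or $V_L^\circ$, and retain only triples with indices at most $k$. Let $\bar r$ and $\bar\Delta$ be given by (4.2), with $\vartheta_K$ replaced by the corresponding part of $\vartheta_L$ or $\vartheta_L^\circ$. By Lemma 2, $(\bar r,\bar\Delta)\to(r(\mu),\Delta(\mu))$ as $k\to\infty$ and then $L\to\infty$.

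For a regular cube, let $\varphi_Q$ be the polynomial (2.1) with
$$t=t_Q=\frac{\mu f_QL^ps}{1+\mu f_QL^ps}$$
on the retained triples. Its coefficients are $O(f_Q)$. Since $c_n/\lambda_Q=h^p/(L^pf_Q)$, (3.4) yields
$$\begin{aligned}
h^p\sum_{\mathcal R}\tfrac16\sum\kappa^2s(1-t_Q)^2&\to\bar r^2,&\quad c_n\sum_{\mathcal R}\lambda_Q^{-1}\tfrac16\sum\kappa^2t_Q^2&\to\bar\Delta^2,\\
c_n^2h^{-p}\sum_{\mathcal R}\lambda_Q^{-2}\tfrac16\sum\kappa^2t_Q^2/s&\to\mu^2\bar r^2,&c_n\sum_{\mathcal R}\lambda_Q^{-1}\tfrac16\sum\kappa^2t_Q&\to\bar\Delta^2+\mu\bar r^2 .
\end{aligned} \tag{4.3}$$
The number $t_Q$ is the fraction of the skewness that our coupling will leave in place. Let $\Phi$ be the standard normal distribution function.

**LEMMA 3.** *Let $\mu,\varepsilon>0$ and $c_n\to c\in(0,\infty]$. There are couplings for which*
$$\liminf P\{D_n\le r(\mu)+\varepsilon\}\ge2\Phi\{-\Delta(\mu)/(2c^{1/2})\}-\varepsilon .$$
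*Whatever the behaviour of $c_n$, there are couplings with $\liminf P\{D_n\le r(0)+\varepsilon\}\ge1-\varepsilon$.*

(iii) *A statistic which limits every coupling.* Here $\bar r$, $\bar\Delta$ and $\varphi_Q$ are formed from $V_L^\circ$.

**LEMMA 4.** *Fix $\mu>0$, $L$ and $k$. There are functionals $\Theta_n$ on $L^2(\mathbb R^p)$ with*
$$\Theta_n(Y)=c_n^{-1/2}M_n+Z_n,\qquad\Theta_n(\Gamma)=Z_n',$$
*where $M_n\to\bar\Delta^2+\mu\bar r^2$ in $L^1$, and each of $Z_n$, $Z_n'$ is centred and converges in distribution to $N(0,\bar\Delta^2)$. In every coupling,*
$$c_n^{1/2}|\Theta_n(Y)-\Theta_n(\Gamma)|\le\mu r_nD_n+\varepsilon_nD_n^{3/2}, \tag{4.4}$$
*where the random variables $r_n$ and $\varepsilon_n$ satisfy $r_n\to\bar r$ in $L^2$ and $\varepsilon_n\to0$ in $L^4$.*

Take expectations in (4.4), along any subsequence of couplings for which $E(D_n^2)$ is bounded. Hölder's inequality gives
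$$\mu\bar r^2\le\bar\Delta^2+\mu\bar r^2\le\mu\bar r\,\liminf\{E(D_n^2)\}^{1/2}.$$
Let $k$ and then $L$ tend to infinity, and finally let $\mu\downarrow0$. We obtain
$$\liminf_{n\to\infty}\,\inf E(D_n^2)\ge c_K|\Omega|. \tag{4.5}$$

Next suppose that $c_n\to c<\infty$. On the event $D_n\le r(\mu)$, (4.4) gives
$$Z_n'-Z_n\ge c_n^{-1/2}\{d+o_p(1)\},\qquad d=\bar\Delta^2+\mu\bar r\{\bar r-r(\mu)\}.$$
For large $L$ and $k$, the number $d$ is close to $\Delta^2(\mu)$, and so is positive. At least one of $Z_n'$ and $-Z_n$ must be as large as half the right side. Consequently
$$\limsup P\{D_n\le r(\mu)\}\le2\Phi\{-d/(2\bar\Delta c^{1/2})\},$$
where the bound is zero if $c=0$. Letting $k$ and $L$ increase gives
$$\limsup P\{D_n\le r(\mu)\}\le2\Phi\{-\Delta(\mu)/(2c^{1/2})\}. \tag{4.6}$$

(iv) *Conclusion.* Apply Lemma 3 with $\mu'>\mu$ and $\varepsilon<r(\mu)-r(\mu')$. Letting $\varepsilon\downarrow0$ and $\mu'\downarrow\mu$ shows that the bound (4.6) is attained. Together with (4.1) and (4.5), this proves the following result.

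**THEOREM 2.** *Assume the standing conditions, and let $h\to0$ and $nh^p\to\infty$. Infima and suprema are over all couplings of $f_n$ and $g_n$.*

*(a) We have*
$$(nh^p)^2\inf E(J_n)\to c_K|\Omega|,\qquad c_K=\frac1{6(2\pi)^{2p}}\iint s(\omega_1,\omega_2)\,d\omega_1\,d\omega_2 .$$

*(b) Let $0<x<(c_K|\Omega|)^{1/2}$, and let $\mu$ be the unique solution of $r(\mu)=x$, with $r$ and $\Delta$ as in (4.2). Then*
$$\sup P\big(nh^pJ_n^{1/2}\le x\big)\to\begin{cases}1&\text{if }nh^{2p}\to\infty,\\[2pt]2\Phi\{-\Delta(\mu)/(2c^{1/2})\}&\text{if }nh^{2p}\to c,\ 0<c<\infty,\\[2pt]0&\text{if }nh^{2p}\to0 .\end{cases}$$
*For $x>(c_K|\Omega|)^{1/2}$ the limit is one in all cases.*

*(c) Couplings with $nJ_n\to0$ in probability exist if and only if $nh^{2p}\to\infty$.*

For (c), note that $nJ_n=D_n^2/c_n$. Sufficiency follows from (a). Necessity follows by applying (b) along a subsequence on which $c_n$ has a finite limit.

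If $h\sim h_0n^{-1/(p+4)}$, then $c_n\sim h_0^{2p}n^{(4-p)/(p+4)}$. The three cases in (b) are then $p\le3$, $p=4$ and $p\ge5$. For $p\le3$, the error can be made of smaller order in probability than its least root mean square. For $p\ge5$, the constant in (a) cannot be improved even on an event whose probability stays bounded away from zero.

Lemma 4 uses only regular cubes. Hence (4.5) and (4.6) hold for any density, with $\Omega$ replaced by any bounded open set with null boundary on which $f$ is bounded, positive and continuous. For kernels satisfying our conditions, the impossibility of $nJ_n\to0$ at the optimal window when $p\ge4$ thus applies to every density covered by Hall's theorem. We have not determined the exact asymptotics of $\inf E(J_n)$ for unbounded supports.

## 5. PROOFS OF LEMMAS

*Proof of Lemma 1.* We first check that Theorem 1(b) applies to any sequence of regular cubes, translated to $[0,L]^p$, and any sample sizes tending to infinity. In (3.3), restrict $T$ to the closed span of the differences $k_2(\cdot-x)-k_2(\cdot-x')$ with $x,x'\in Q$. The vectors $z$ converge in distribution, and their limit has injective covariance on this space. It remains to verify (2.4).

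Let $\mathcal G$ be the additive group generated by $K_x-K_{x'}$, for interior points $x,x'$ of $Q$. The map $x\mapsto K_x$ is continuously differentiable into $L^2$. So for $0\le\theta\le1$ and $w=x-x'$,
$$\sum_{i=0}^{m-1}\big(K_{x'+(i+\theta)w/m}-K_{x'+iw/m}\big)\to\theta(K_x-K_{x'})\quad\text{as }m\to\infty.$$
Thus the closure of $\mathcal G$ is a linear space, and it contains the support of the Gaussian vector in (2.4). For large $n$, that vector is therefore within $W$-distance $\varepsilon$ of a fixed random vector
$$\Xi=\sum_{i=1}^m\nu_iK_{w_i}.$$
Here the $w_i$ are distinct interior points, and $\nu$ is a bounded, symmetrically distributed integer vector with $\sum\nu_i=0$. Take $\nu$ independent of the sample.

Choose disjoint small balls about the $w_i$, on which $\|K_x-K_{w_i}\|\le\varepsilon'$. Let $M$ be the vector of sample counts in these balls, and let $\pi$ be its multinomial probability function. Make one Metropolis step: move to $M+\nu$ with probability $\min\{1,\pi(M+\nu)/\pi(M)\}$, and otherwise stay at $M$. This preserves $\pi$. The move is accepted with probability tending to one, since the ratio tends to one in probability.

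Carry out an accepted move by deleting randomly chosen points from the balls, or adding points drawn from the conditional laws on them. The new sample has the original distribution. Its sum differs from $S_n+\Xi$ by at most $\varepsilon'\sum|\nu_i|$ after acceptance, and by $\|\Xi\|$ otherwise. Letting $n\to\infty$, then $\varepsilon'\to0$, then $\varepsilon\to0$ proves (2.4).

We now construct the coupling. Apply Theorem 1(a) with $z$ equal to half the centred indicator vector of the cube containing $x_1$, and with $T$ sending the $Q$th unit vector to $2m_Q$. This couples $\sum(n_Q-\lambda_Q)m_Q$ with $\Gamma_0$. The mean square error is at most $C\sum\|m_Q\|^2$, which is bounded by $C(Lh)^{-p}$ for large $n$.

Given the counts and $\Gamma_0$, couple each $S_Q$ with $n_Q^{1/2}A_Q^{1/2}G_Q$, independently over cubes. Use Theorem 1(b) when $Q$ is regular and $n_Q\ge\lambda_Q/2$, and Theorem 1(a) otherwise. The conditional law of the $G_Q$ does not depend on the counts or on $\Gamma_0$. So the Gaussian vector in (3.2) has the correct law.

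Theorem 1(b) applies along every sequence of regular cubes, so its conclusion is uniform over them. Also $P(n_Q<\lambda_Q/2)\to0$ uniformly. Hence, uniformly in $Q\in\mathcal R$,
$$E\|S_Q-n_Q^{1/2}A_Q^{1/2}G_Q-\Psi(G_Q)\|^2\to0.$$
Each of the $o(h^{-p})$ other cubes has bounded mean square error. Finally, $E(n_Q^{1/2}-\lambda_Q^{1/2})^2\le1$ and $E\|A_Q^{1/2}G_Q\|^2\le\|K\|^2$. So replacing $n_Q^{1/2}$ by $\lambda_Q^{1/2}$ costs at most $\|K\|^2$ per cube. The lemma follows from (3.1). ∎

*Proof of Lemma 2.* We treat the two cases together. Let $(O,\Pi)$ be either $(Q^+,1_{Q^+})$ or $(Q^\circ,\Pi^\circ)$, and put $V=\Pi V_L$. Let $R$ denote convolution with $K$. Let $P_0$ be the projection onto functions which are supported in $Q$ and have integral zero. Put
$$\hat A=L^p\operatorname{Cov}V=\Pi RP_0R^*\Pi,\qquad\hat M=L^pE(V^{\otimes3}).$$
By (2.5), the integral of a continuous $g$ with compact support in $(0,\infty)$ against $\vartheta_L$ or $\vartheta_L^\circ$ equals
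$$(6L^p)^{-1}\big\langle\hat M,\ \tilde g(\hat A\otimes1\otimes1,\,1\otimes\hat A\otimes1,\,1\otimes1\otimes\hat A)\hat M\big\rangle. \tag{5.1}$$

Compare $\hat A$ and $\hat M$ with
$$A_0=1_OR1_QR^*1_O,\qquad M_0=\int_Q(1_OK_x)^{\otimes3}\,dx.$$
The kernel $\langle1_OK_x,1_OK_{x'}\rangle$ is bounded and has finite range. Hence $\|M_0\|=O(L^{p/2})$, and the contraction of $M_0$ with any unit vector has norm $O(1)$, uniformly. It follows that an operator of bounded rank and norm, acting on one factor of $M_0$, produces a tensor of norm $O(1)$.

This applies to $\hat A^i-A_0^i$ for each fixed $i$, and to $\Pi-1_O$. Since also $\|EK_U\|=O(L^{-p/2})$, we have $\|\hat M-M_0\|=O(1)$. So when $\tilde g$ is replaced by a monomial $a_1^{i_1}a_2^{i_2}a_3^{i_3}$, the expression (5.1) becomes
$$\frac1{6L^p}\iint_{Q\times Q}\prod_{j=1}^3\langle1_OK_x,A_0^{i_j}1_OK_{x'}\rangle\,dx\,dx'+o(1).$$
The integrand is bounded and has finite range. When $x$ is more than a fixed distance from $\partial Q$, its $j$th factor is the inverse Fourier transform of $|\hat K|^{2i_j+2}$, evaluated at $x-x'$. The limit is therefore
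$$\tfrac16(2\pi)^{-2p}\iint|\hat K(\omega_1)|^{2i_1+2}|\hat K(\omega_2)|^{2i_2+2}|\hat K(\omega_1+\omega_2)|^{2i_3+2}\,d\omega_1\,d\omega_2 .$$
The norms $\|\hat A\|$ and $L^{-p}\|\hat M\|^2$ are bounded. Uniform approximation of $\tilde g$ by polynomials now shows that (5.1) tends to $\int g\,d\vartheta_K$.

The measures have uniformly bounded supports, so it remains to exclude escape of mass to zero. By (2.3) and (3.3), the mass of $(0,\varepsilon]$ is at most
$$CL^{-p}\int\big\langle\Pi k_1(\cdot-y),\ \varepsilon(\hat A+\varepsilon)^{-1}\Pi k_1(\cdot-y)\big\rangle\,dy .$$
The integrand is the minimum over $g$ of $\|\Pi\{k_1(\cdot-y)-RP_0g\}\|^2+\varepsilon\|g\|^2$.

Fix a compactly supported $g_0\in L^2$ with integral zero. Take $g=g_0(\cdot-y)$ when this function is supported in $Q$, and $g=0$ otherwise. Since $k_1\in L^2$, the latter values of $y$ contribute $o(L^p)$ to the integral. The upper limit of the mass as $L\to\infty$ is thus at most
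$$C\big(\|k_1-K*g_0\|^2+\varepsilon\|g_0\|^2\big).$$
The functions $K*g_0$ are dense in $L^2$, because $\hat K\ne0$ almost everywhere. Choosing $g_0$ and then $\varepsilon$ makes the bound arbitrarily small. ∎

*Proof of Lemma 3.* Use the coupling of Lemma 1, and form all quantities from $V_L$, whose covariance is $A$. On the first $k$ coordinates define
$$w_{Q,\alpha}(x)=\tfrac12\sum_{\beta,\gamma\le k}\kappa\,t_Q\,(s/a_\alpha)\,{:}x_\beta x_\gamma{:}\,.$$
Its Gaussian divergence is
$$\langle x,w_Q\rangle-\operatorname{div}w_Q=\tfrac16\sum\kappa\,t_Q\,{:}x_\alpha x_\beta x_\gamma{:}\,.$$
Let $\tilde w_Q(x)=\chi(x/a)w_Q(x)$, where $\chi$ is smooth, compactly supported, and equal to one near the origin. As $a\to\infty$, the field $\tilde w_Q/f_Q$ and its Gaussian divergence approach those of $w_Q/f_Q$ in mean square, uniformly in $Q$. Put
$$\Gamma^*=\Gamma+\sum_{Q\in\mathcal R}A_Q^{1/2}\tilde w_Q(G_Q).$$

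We first bound the distance from $Y$ to $\Gamma^*$. By Lemma 1 and (3.1),
$$Y-\Gamma^*=\sum_{Q\in\mathcal R}\{\Psi_k(G_Q)-A^{1/2}w_Q(G_Q)\}+R_n',$$
where $\limsup h^pE\|R_n'\|^2$ is arbitrarily small if $L$, then $k$, then $a$ are large. The terms in the sum are independent, centred and supported in the cubes $Q^+$. They have bounded fourth moments, and second moments $\frac16\sum\kappa^2s(1-t_Q)^2$. Hence $h^p$ times the squared norm of the sum has variance $O(h^p)$. By (4.3) it converges in probability to $\bar r^2$. The parameters may therefore be chosen so that
$$\limsup P\{h^{p/2}\|Y-\Gamma^*\|>r(\mu)+\varepsilon\}\le\varepsilon/2. \tag{5.2}$$
For $\mu=0$ we have $\Gamma^*=\Gamma$, which proves the last assertion of the lemma.

We now compare the laws of $\Gamma^*$ and $\Gamma$. The vector $\Gamma^*$ arises from (3.2) by applying the map $x\mapsto x+\lambda_Q^{-1/2}\tilde w_Q(x)$ to the first $k$ coordinates of each regular $G_Q$. For large $n$ this map is a diffeomorphism, equal to the identity outside a fixed compact set. By change of variables, the image of the standard normal law has relative density $1+\xi_Q$, where
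$$\xi_Q(x)=\lambda_Q^{-1/2}\{\langle x,\tilde w_Q\rangle-\operatorname{div}\tilde w_Q+o(f_Q)\}$$
uniformly in $x$ and $Q$.

Under the normal law the $\xi_Q$ are independent and centred, and $\max_Q\sup|\xi_Q|\to0$. By (3.4), $\sum E\xi_Q^2$ has a limit $\sigma^2$. By (4.3), $\sigma^2\to\bar\Delta^2/c$ as $a\to\infty$. Lindeberg's theorem gives $\sum\log(1+\xi_Q)\to N(-\sigma^2/2,\sigma^2)$ in distribution. Therefore
$$E\min\Big\{1,\prod(1+\xi_Q)\Big\}\to2\Phi(-\sigma/2).$$
A maximal coupling now supplies $\Gamma'\overset d=\Gamma$ with $\liminf P(\Gamma'=\Gamma^*)\ge2\Phi(-\sigma/2)$. Glue it to the pair $(Y,\Gamma^*)$ and use (5.2). ∎

*Proof of Lemma 4.* For $Q\in\mathcal R$, let $\Pi_Q$ be the orthogonal projection onto functions which are supported in $Q^\circ$ and orthogonal to $m_Q$. On $Q^\circ$, the function $m_Q$ tends uniformly to the constant $L^{-p}$. So $\Pi_Q\to\Pi^\circ$ in norm, uniformly over $\mathcal R$. Define
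$$\Theta_n(y)=\sum_{Q\in\mathcal R}(c_n/\lambda_Q)^{1/2}\varphi_Q(\lambda_Q^{-1/2}\Pi_Qy).$$
The coefficients of each summand, as a polynomial in $\lambda_Q^{-1/2}\Pi_Qy$, are $O(h^{p/2})$.

Put $Y_Q=\lambda_Q^{-1/2}\Pi_QY$ and $B_Q=\lambda_Q^{-1/2}\Pi_Q\Gamma$. By (3.2), the $B_Q$ are independent and Gaussian, with covariances tending to that of $V_L^\circ$. The polynomials $\varphi_Q$ are odd, so $\Theta_n(\Gamma)$ is centred. Lyapounov's theorem, with (2.2) and (4.3), gives $\Theta_n(\Gamma)\to N(0,\bar\Delta^2)$.

Likewise $Y_Q=\lambda_Q^{-1/2}\Pi_QS_Q$. Given the counts, these vectors are independent and centred, with $q$th moments at most $C_q(1+n_Q/\lambda_Q)^{q/2}$. When $n_Q/\lambda_Q\to1$, they converge with all moments to the same Gaussian limit as $B_Q$. Third moments of independent centred summands add, so
$$E\{\varphi_Q(Y_Q)\mid n_Q\}=n_Q\lambda_Q^{-3/2}\Big\{\tfrac16\sum\kappa^2t_Q+o(f_Q)\Big\},$$
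with a nonrandom error term which is uniform in $Q$.

Let $c_n^{-1/2}M_n$ be the conditional mean of $\Theta_n(Y)$ given the counts. Since $n_Q/\lambda_Q\to1$ in every $L^q$, uniformly over $\mathcal R$, (4.3) shows that $M_n\to\bar\Delta^2+\mu\bar r^2$ in $L^1$. The conditional variances of the summands add up to $\bar\Delta^2+o_p(1)$, and their conditional fourth moments to $O_p(h^p)$. Lyapounov's theorem, applied conditionally, gives the limit of $Z_n$.

It remains to prove (4.4). Put $d_Q=Y_Q-B_Q$ and $H_Q=\|Y_Q\|+\|B_Q\|$. The cubes $Q^\circ$ are disjoint, so $\sum\lambda_Q\|d_Q\|^2\le h^{-p}D_n^2$. By the mean value theorem and Cauchy–Schwarz, the left side of (4.4) is at most
$$D_n\sup_{0\le\theta\le1}\Big\{c_n^2h^{-p}\sum_{\mathcal R}\lambda_Q^{-2}\|\nabla\varphi_Q(B_Q+\theta d_Q)\|^2\Big\}^{1/2}. \tag{5.3}$$
Let $\mu^2r_n^2$ be the expression in braces at $\theta=0$. It is a sum of independent terms, each $O(h^p)$ in $L^2$. By (2.2) and (4.3), $r_n\to\bar r$ in $L^2$.

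Moreover
$$\|\nabla\varphi_Q(B_Q+\theta d_Q)-\nabla\varphi_Q(B_Q)\|^2\le Cf_Q^2\|d_Q\|^2H_Q^2\le Cf_Q^2\|d_Q\|H_Q^3,$$
and $c_n^2h^{-p}\lambda_Q^{-2}f_Q^2=h^pL^{-2p}$. Write $\lambda_*=\min_{\mathcal R}\lambda_Q$. By Minkowski's inequality and Cauchy–Schwarz, the supremum in (5.3) exceeds $\mu r_n$ by at most
$$C\Big(h^p\sum\|d_Q\|H_Q^3\Big)^{1/2}\le C\lambda_*^{-1/4}\Big(h^p\sum H_Q^6\Big)^{1/4}D_n^{1/2}=\varepsilon_nD_n^{1/2},$$
where the equality defines $\varepsilon_n$. The moments $E(H_Q^6)$ are bounded whatever the coupling. Hence $E(\varepsilon_n^4)=O(\lambda_*^{-1})\to0$. ∎
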